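# The Optimal Cost of Fourier-Feature Measures in Generalized Bayesian Quadrature on Large Cubes

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Bayesian quadrature (GBQ) obtains closed-form estimates by replacing the integration density with a sum of Fourier features. This leaves an error that further evaluations of the integrand cannot remove. We determine how small that error can be on large centered cubes $[-L,L]^d$, allowing arbitrary random frequencies and weights. Cost is the expected number of frequencies. Error is the worst case over bounded complex integrands fixed before the features are drawn.

For every square-integrable density, with $d$ fixed, $L\to\infty$ and cost proportional to $L^d$, we find the exact limit of the optimal unbiased root-mean-square error. With bias allowed, we find it within a factor $\sqrt2$. For the isotropic Gaussian, with $d\to\infty$ and $L\to\infty$ at most exponentially fast, we find the entire optimal error exponent, which has a threshold and three further regimes. In particular, a small constant error on a centered cube holding half the Gaussian mass requires $((1-o(1))\log d/(\pi e))^{d/2}$ frequencies. The upper bounds use clusters of frequencies, which asymptotically gain a factor of at least $2^d$ over every unbiased average of independent, identically distributed frequencies.

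## 1 INTRODUCTION

Many computations in statistics and the physical sciences call for an integral $\int f(x)p(x)\,dx$ in which $f$ is costly to evaluate. Bayesian quadrature (BQ) (O'Hagan, 1991) fits a Gaussian process to the available values of $f$ and integrates the fit. It requires the integral of the kernel against $p$, which is known for few pairs of kernels and densities.

Generalized Bayesian quadrature (Warren, Oliveira, and Ramos, 2022) avoids this restriction by writing both the kernel and the density with random Fourier features (RFFs). Every integral over a box then becomes elementary.

However, the two approximations behave differently. A kernel needs to be accurate pointwise, whereas errors in a density accumulate over the whole domain. With $Z$ density features on a domain of volume $v$, the GBQ error bound contains a term of order at least

$$\|f\|_\infty\,p(0)\,v\sqrt{d/Z},\tag{1}$$

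regardless of the amount of data. One would like to know how much of (1) is due to the analysis, how much to the sampling scheme, and how much to the use of Fourier features at all.

In this paper, we answer these three questions for large centered cubes.

**Contributions**

- We show that the true worst-case root-mean-square error of the GBQ density is asymptotically $\sqrt{p(0)v/Z}$ (Proposition 1).
- We introduce *clustered Fourier features*. For every square-integrable density in fixed dimension, they are asymptotically optimal among unbiased schemes, including the constant. With bias allowed, they are optimal within a factor $\sqrt2$ (Theorem 1).
- For the isotropic Gaussian in high dimension, we determine the optimal error exponent at every budget $(zL)^d$, provided $L\to\infty$ and $L\le e^d$ (Theorem 2).
- We deduce that a GBQ guarantee with a small constant in place of the coefficient in (1) needs superexponentially many frequencies on a cube holding half the Gaussian mass (Corollary 1).

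The lower bounds assume no separation of the frequencies, no bound on the weights, and no independence.

## 2 RELATED WORKS

RFFs are due to Rahimi and Recht (2008). Sutherland and Schneider (2015) and Sriperumbudur and Szabó (2015) sharpened their uniform error bounds. Bach (2017) and Avron et al. (2017) showed that leverage score sampling needs a number of features within a logarithmic factor of an effective dimension. Our formula (7) has the form of such a dimension, but it applies to a different loss and gives the leading constant.

Later work on finite-feature BQ includes Warren and Ramos (2024) and Zhu and Li (2026). The latter prove sharp rates and feature budgets for the kernel, with the features integrated against the true measure. To our knowledge, no sharp feature count was known for the measure itself.

Our construction combines classical devices: unequal-probability sampling (Horvitz and Thompson, 1952), randomly shifted lattices (Cranley and Patterson, 1976) and sparse tensor products (Smolyak, 1963). A period slightly longer than half the width of the domain is also used for deterministic kernel approximation by Barnett, Greengard, and Rachh (2024). Harrow, Lowe, and Witteveen (2025) optimize random sparse approximations against tests fixed in advance, in a fixed basis and for quantum states.

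Among lower bounds, those of Siegel and Xu (2022) for cosine networks concern smoothness classes and restrict the size of the weights. The arguments closest to ours are the trace method of Landau (1967) and the inequalities of Borwein and Erdélyi (2006) for shift-invariant spaces, which Erdélyi, Musco, and Musco (2020) applied to Fourier features. Lemma 3 takes from them the idea of combining shift invariance with a dimension count. We apply it one frequency at a time, which lets us handle random sums that are accurate only after integration.

## 3 PRELIMINARIES

### 3.1 GENERALIZED BAYESIAN QUADRATURE

Write $e_\xi(x)=e^{2\pi i\xi\cdot x}$ and $\hat g(\xi)=\int g\,e_{-\xi}$. Throughout, $p$ is a probability density on $\mathbb R^d$, and

$$Q=[-L,L]^d,\qquad v=(2L)^d,\qquad \Lambda(x)=\prod_{i=1}^d(1-|x_i|/L)_+ .$$

GBQ estimates $\int_Qfp$ by $\int_Q\mu_nq$, where $\mu_n$ is a regression estimate of $f$ from $n$ observations. For continuous positive-definite $p$, it takes

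$$q(x)=\frac{p(0)}Z\sum_{j=1}^Z\cos(2\pi\xi_j\cdot x),\qquad \xi_j\overset{\text{iid}}\sim \hat p/p(0).\tag{2}$$

As $\mu_n\to f$, the error tends to

$$\Delta_q(f)=\int_Qf\,(q-p).$$

### 3.2 FOURIER SURROGATES

An *exponential sum* is a finite sum $q=\sum_jc_je_{\xi_j}$ with $c_j\in\mathbb C$ and $\xi_j\in\mathbb R^d$. We write $\#q$ for its number of distinct frequencies, so a cosine counts twice. A *surrogate with budget $Z$* is any random exponential sum with $\mathbb E\#q\le Z$.

Let $\mathcal B$ be the set of measurable $f:Q\to\mathbb C$ with $|f|\le1$, and put

$$\operatorname{rms}(q)=\sup_{f\in\mathcal B}\big(\mathbb E|\Delta_q(f)|^2\big)^{1/2}.$$

A surrogate is *unbiased* if $\mathbb E\Delta_q(f)=0$ for each $f\in\mathcal B$. It is *$\varepsilon$-reliable* if $\mathbb P(|\Delta_q(f)|>\varepsilon)\le1/4$ for each $f\in\mathcal B$. Over surrogates with budget $Z$, we define:

- $\mathsf e(Z)$, the infimum of $\operatorname{rms}(q)$;
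- $\mathsf e_{\rm unb}(Z)$, the same infimum over unbiased surrogates;
- $\mathsf e_{\rm pr}(Z)$, the infimum of those $\varepsilon$ for which an $\varepsilon$-reliable surrogate exists.

Markov's inequality gives $\mathsf e_{\rm pr}\le2\mathsf e$.

## 4 OPTIMAL FOURIER SURROGATES

We first analyze independent features, then improve on them, and finally prove matching lower bounds. All proofs are in the appendices.

### 4.1 INDEPENDENT FEATURES

**Proposition 1** (Error of Independent Features). *Let $p$ be continuous and positive-definite.*

*(a) The surrogate (2) satisfies*

$$p(0)v\int p(x)\Lambda(x/2)\,dx-1\;\le\; Z\operatorname{rms}(q)^2\;\le\; p(0)v.$$

*(b) Let $q$ be an unbiased average of $Z$ independent copies of $ce_\xi$, where $(c,\xi)$ has any joint law. For $0<a<L$,*

$$Z\operatorname{rms}(q)^2\ge(2L-2a)^d\int_{[-a,a]^d}p^2-1.$$

As $L\to\infty$ in fixed dimension, (a) gives $Z\operatorname{rms}(q)^2\sim p(0)v$. By (b), importance sampling cannot reduce this below $(1-o(1))v\|p\|_2^2$.

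### 4.2 CLUSTERED FOURIER FEATURES

We replace each frequency by a small cluster whose sum is concentrated near the origin.

**Lemma 1.** *For each $\eta\in(0,1)$ there are an integer $m$ and a periodic univariate exponential sum $w$, with $m$ terms and no real zeros, such that $|w|\le w(0)=1$ and*

$$m\int_{-1}^1|w|^2\le(1+\eta)^2,\qquad\sum_{0<|k|\le m/(1+\eta)}\Big|w\Big(\frac{(1+\eta)k}m\Big)\Big|^2\le\eta.\tag{3}$$

Put $W(x)=\prod_iw(x_i/L)$.

**Definition 1** (Clustered Fourier Features). *Given $g\in L^2(Q)$ and $h,\sigma>0$, let $u=1_Qg/W$. Draw $U$ uniformly from $[0,h)^d$. Keep each $\xi\in U+h\mathbb Z^d$ independently with probability*

$$\beta(\xi)=\frac{|\hat u(\xi)|^2}{|\hat u(\xi)|^2+\sigma^2},\tag{4}$$

*and set*

$$q=W\cdot h^d\sum_{\xi\ \rm kept}\frac{\hat u(\xi)}{\beta(\xi)}\,e_\xi.\tag{5}$$

This is again an exponential sum, so the GBQ integrals remain elementary.

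**Lemma 2.** *For each $f\in\mathcal B$, the surrogate (5) satisfies $\mathbb E\int_Qfq=\int_Qfg$ and*

$$\operatorname{Var}\int_Qfq\le\sigma^2h^d\int_Q|W|^2+\sum_{k\in\mathbb Z^d\setminus\{0\}}\Big(\int_Q|W(x)u(x-k/h)|\,dx\Big)^2.\tag{6}$$

*Moreover $\mathbb E\#q\le(m/h)^dD_\sigma(u)$, where*

$$D_\sigma(u):=\int_{\mathbb R^d}\frac{|\hat u(\xi)|^2}{|\hat u(\xi)|^2+\sigma^2}\,d\xi.\tag{7}$$

*For every $Z>0$, one can choose $h$ and $\sigma$ so that $q$ has budget $Z$ and*

$$\sup_{f\in\mathcal B}\operatorname{Var}\int_Qfq\le\frac{(1+\eta)^{2d}L^d}Z\int_Q\Big|\frac gW\Big|^2.\tag{8}$$

Take $g=p$ in (8), let $L\to\infty$, and then let $\eta\to0$. The volume $v$ of Proposition 1(b) is replaced by $L^d=2^{-d}v$.

### 4.3 APPROXIMATION ERROR

#### 4.3.1 An Inequality for Arbitrary Frequencies

Let $A=[-L/2,L/2]^d$, and let $\mathbb E_x$ denote the average over $x\in A$. Our test integrands are the windowed plane waves

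$$f_{x,\xi}(y)=1_A(x-y)\,e_{-\xi}(y),$$

which are supported in $Q$. Put $F_u(x,\xi)=\int f_{x,\xi}\,u$. Then $\mathbb E_xF_u(x,\xi)=\widehat{\Lambda u}(\xi)$.

**Lemma 3.** *For every exponential sum $q$ there is a function $\kappa_q:\mathbb R^d\to[0,1]$ with $\int\kappa_q=\#q/L^d$ such that*

$$|\widehat{\Lambda q}(\xi)|^2\le\kappa_q(\xi)\,\mathbb E_x|F_q(x,\xi)|^2\qquad\text{for all }\xi.\tag{9}$$

For an arbitrary sum, $\kappa_q$ plays the role that the retention probability $\beta$ plays in Definition 1.

#### 4.3.2 General Densities

**Theorem 1** (Optimal Error in Fixed Dimension). *Fix $d$, a density $p\in L^2(\mathbb R^d)$ and $\zeta>0$.*

*(a) The optimal unbiased error satisfies*

$$\lim_{L\to\infty}\mathsf e_{\rm unb}(\zeta L^d)=\inf\{\sigma>0:D_\sigma(p)\le\zeta\}.$$

*(b) Let $\varepsilon_\zeta$ be the infimum of those $\varepsilon>0$ for which some $g\in L^1\cap L^2$ has $\|g-p\|_1\le\varepsilon$ and $D_\varepsilon(g)\le\zeta$. Then*

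$$\varepsilon_\zeta\le\liminf_{L\to\infty}\mathsf e(\zeta L^d)\le\limsup_{L\to\infty}\mathsf e(\zeta L^d)\le\sqrt2\,\varepsilon_\zeta.$$

The density need not be smooth or positive-definite.

#### 4.3.3 The Gaussian in High Dimension

By rescaling, every centered isotropic Gaussian reduces to $\gamma(x)=e^{-\pi|x|^2}$, for which $\hat\gamma=\gamma$. We write $\gamma(S)=\int_S\gamma$.

**Theorem 2** (Optimal Gaussian Error Exponent). *Let $p=\gamma$, and let $L=L_d\to\infty$ with $L_d\le e^d$. Fix $z>0$ and put $Z=(zL)^d$. As $d\to\infty$, both $\mathsf e(Z)$ and $\mathsf e_{\rm pr}(Z)$ equal $\exp(-d\,\mathcal E(z)+o(d))$, where*

$$\mathcal E(z)=\begin{cases}0,&z\le e^{-1/2},\\[2pt] \log z+\dfrac1{2ez^2},&e^{-1/2}\le z\le\sqrt{2/e},\\[6pt] \tfrac12\log z+\tfrac14\log2,&\sqrt{2/e}\le z\le\sqrt{e/2},\\[4pt] \dfrac{z^2}{2e},&z\ge\sqrt{e/2}.\end{cases}$$

*If $z<e^{-1/2}$, then $\mathsf e_{\rm pr}(Z)/\gamma(Q)\to1$.*

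The last statement says that below the threshold, no surrogate is asymptotically more reliable than $q=0$. The threshold $(L/\sqrt e)^d$ equals $2^{-d}v\,e^{-\mathrm{Ent}(\gamma)}$, where $\mathrm{Ent}(\gamma)=d/2$ is the differential entropy.

The three regimes above the threshold use different constructions. In the first, we discard the peak of the Gaussian, which is tall but carries little mass. In the second, unbiased clustered sampling is optimal. In the third, we represent the low frequencies deterministically and sample the remainder.

#### 4.3.4 Generalized Bayesian Quadrature Error

**Corollary 1.** *Let the real reproducing kernel Hilbert space $\mathcal H_k$ be dense in $C(Q)$, as it is for RBF and Matérn kernels. Let $q$ be a surrogate with budget $Z$, the same for all $n$ and $f$. Suppose that for each $f\in\mathcal H_k$:*

1. *$\|\mu_n-f\|_{L^1(Q)}\to0$ in probability;*
2. *for some numbers $a_n\to0$ and each $n$, with probability at least $7/8$,*
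$$\Big|\int_Q\mu_nq-\int_Qfp\Big|\le a_n+\varepsilon\|f\|_\infty .$$

*Then $\varepsilon\ge\mathsf e_{\rm pr}(Z)/2$. In particular, if $p$ is the density of $\mathcal N(0,I_d)$, $\int_Qp\ge1/2$ and $\varepsilon\le1/5$, then as $d\to\infty$,*

$$Z\ge\Big(\frac{(1-o(1))\log d}{\pi e}\Big)^{d/2}.$$

## 5 EXAMPLES

The values in this section are computed from the formulas above.

### 5.1 A ONE-DIMENSIONAL EXAMPLE

The Cauchy density has $\hat p(\xi)=e^{-2\pi|\xi|}$, so $D_\sigma(p)=\frac1{2\pi}\log(1+\sigma^{-2})$. By Theorem 1, the best unbiased mean squared error with $\zeta L$ frequencies tends to

$$\frac1{e^{2\pi\zeta}-1}.$$

With $\zeta L$ cosines, hence twice as many frequencies, the mean squared error of (2) tends to $2/(\pi\zeta)$.

### 5.2 A HIGH-DIMENSIONAL EXAMPLE

Table 1 gives the asymptotic value of $Z^{1/d}$ needed for error $e^{-\alpha d}$ in the setting of Theorem 2. The last three rows refer to root-mean-square error.

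*Table 1: Cost per dimension for the Gaussian $\gamma$.*

| | $\alpha\downarrow0$ | $\alpha=1/4$ | $\alpha=1$ |
|---|---|---|---|
| GBQ bound (1) | $4L^2$ | $6.59L^2$ | $29.6L^2$ |
| GBQ surrogate (2), true cost | $2L$ | $3.30L$ | $14.8L$ |
| Unbiased iid features, lower bound | $1.41L$ | $2.33L$ | $10.4L$ |
| Optimal surrogate | $\mathbf{0.61}L$ | $\mathbf{1.17}L$ | $\mathbf{2.33}L$ |

## 6 DISCUSSION

We have located the limits of the density approximation in GBQ on large centered cubes. A sharper analysis replaces $p(0)v$ in (1) by its square root. A better construction gains a further exponential factor in the dimension. For the Gaussian, the remaining cost is superexponential and unavoidable.

These bounds count frequencies, which is the relevant cost when they are summed one at a time, as in GBQ. They do not restrict methods that factorize the sum or integrate the kernel features against $p$ exactly. They also do not restrict guarantees for much smaller classes of integrands.

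Three questions remain open: closing the factor $\sqrt2$ in Theorem 1(b), finding the Gaussian exponent for fixed $L$, and finding the exact threshold for deterministic surrogates. Our lower bounds apply to deterministic surrogates but need not be sharp for them.

## A Derivations for Independent and Clustered Features

### A.1 Proof of Proposition 1

(a) Put $\phi=f1_Q$. A single term of (2), without the factor $1/Z$, integrates to $X=p(0)(\hat\phi(\xi)+\hat\phi(-\xi))/2$. Its mean is $\int_Qfp$, of modulus at most one. Since $\hat p$ is even and $0\le\hat p\le1$,

$$\mathbb E|X|^2\le p(0)\int\hat p\,|\hat\phi|^2\le p(0)v.$$

For $f=1$ the first inequality is an equality, and

$$\int\hat p\,|\hat 1_Q|^2=\int p\,(1_Q*1_Q)=v\int p(x)\Lambda(x/2)\,dx.$$

(b) Put $S=Z\operatorname{rms}(q)^2+1$, so that $\mathbb E|\int_Qf\,ce_\xi|^2\le S$ for all $f\in\mathcal B$. The function $\phi=p1_{[-a,a]^d}$ is even and bounded. On $[-L+a,L-a]^d$ we have $\phi*(e_\xi1_Q)=\hat\phi(\xi)e_\xi$. By Plancherel's theorem,

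$$(2L-2a)^d\,\mathbb E|c\hat\phi(\xi)|^2\le\int|\hat\phi(\omega)|^2\,\mathbb E\Big|\int_Qe_{-\omega}\,ce_\xi\Big|^2d\omega\le S\|\phi\|_2^2.$$

Unbiasedness gives $\mathbb E\,c\hat\phi(\xi)=\int\phi p=\|\phi\|_2^2$. Jensen's inequality finishes the proof. □

### A.2 Proof of Lemma 1

For $0<r\le1$, let

$$w(s)=\frac{\sum_{j=0}^{m-1}r^je^{2\pi ijs/(1+\eta)}}{\sum_{j=0}^{m-1}r^j}.$$

At $r=1$, the function $m|w|^2$ is the Fejér kernel of period $1+\eta$ and mean one. As $m\to\infty$, its mass concentrates at the multiples of $1+\eta$, of which only $0$ lies in $[-1,1]$. Hence $m\int_{-1}^1|w|^2\to1+\eta$. Also, at $r=1$ every term of the sum in (3) vanishes.

Fix a large $m$, and then take $r<1$ close to one. Both inequalities hold by continuity. The polynomial $\sum_{j<m}(r\lambda)^j$ has its zeros on $|\lambda|=1/r$, so $w$ has no real zeros. □

### A.3 Proof of Lemma 2

The expected number of kept points is $h^{-d}\int\beta=h^{-d}D_\sigma(u)$, which is finite. Each contributes at most $m^d$ frequencies.

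Put $\phi=fW1_Q$. Given $U$, the integral $\int_Qfq$ has mean

$$M(U)=h^d\sum_{\xi\in U+h\mathbb Z^d}\hat u(\xi)\hat\phi(-\xi).$$

The series converges absolutely for almost every $U$, because $\hat u,\hat\phi\in L^2$. Wherever $\beta>0$, we have $(1/\beta-1)|\hat u|^2=\sigma^2$. The conditional variance is therefore at most $\sigma^2h^{2d}\sum_\xi|\hat\phi(-\xi)|^2$. Its average over $U$ is $\sigma^2h^d\|\phi\|_2^2$, which is bounded by the first term of (6).

The $k$th Fourier coefficient of the periodic function $M$ is

$$\int\hat u(\xi)\hat\phi(-\xi)e^{-2\pi ik\cdot\xi/h}\,d\xi=\int\phi(x)u(x-k/h)\,dx.$$

At $k=0$ this is $\int_Qfg$. Parseval's identity bounds $\operatorname{Var}M(U)$ by the second term of (6).

For (8), take $h<1/(2L)$, so that the second term of (6) vanishes. If $u\ne0$, choose $\sigma^2=(m/h)^d\|u\|_2^2/Z$, and use $D_\sigma(u)\le\|u\|_2^2/\sigma^2$ together with (3). If $u=0$, then $q=0$. □

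## B Proofs for the Theoretical Results

### B.1 Proof of Lemma 3

Work in $L^2(A,dx/L^d)$. Let $V$ be the span of the exponentials in $q$, let $\Pi$ be the orthogonal projection onto $V$, and set $\kappa_q(\xi)=\|\Pi e_\xi\|^2\le1$.

For an orthonormal basis $(\phi_j)$ of $V$, we have $\kappa_q=L^{-2d}\sum_j|\widehat{\phi_j1_A}|^2$. Plancherel's theorem gives $\int\kappa_q=\#q/L^d$.

The function

$$\psi(x)=e_\xi(x)F_q(x,\xi)=\int_Aq(x-y)e_\xi(y)\,dy$$

has no frequencies other than those of $q$, so it belongs to $V$. Thus $\widehat{\Lambda q}(\xi)=\langle\psi,e_\xi\rangle=\langle\psi,\Pi e_\xi\rangle$, and Cauchy–Schwarz gives (9). □

### B.2 Proof of Theorem 1

We use two properties of (7). First, $\sqrt{D_\sigma}$ is Lipschitz on $L^2$, because $s\mapsto s/\sqrt{s^2+\sigma^2}$ is Lipschitz. Second, $D_\sigma(g)$ is strictly decreasing in $\sigma$ unless $g=0$.

**Lower bounds.** Put $\tau=(\int p(1-\Lambda))^{1/2}$. Then $\tau\le1$, and $\tau\to0$ as $L\to\infty$. The quantity $|F_p(x,\xi)-\hat p(\xi)|$ is at most the $p$-mass outside $x-A$. That mass lies in $[0,1]$ and has average $\tau^2$, so

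$$\mathbb E_x|F_p(x,\xi)-\hat p(\xi)|^2\le\tau^2.\tag{10}$$

Let $q$ have budget $\zeta L^d$ and $\operatorname{rms}(q)\le\varepsilon$. The variables $\int_Sq$, for measurable $S\subset Q$, are bounded in $L^2(\mathbb P)$ and hence uniformly integrable. So $S\mapsto\mathbb E\int_Sq$ is an absolutely continuous complex measure. Its density $\bar q$ satisfies $\mathbb E\int_Qfq=\int_Qf\bar q$ for $f\in\mathcal B$. Consequently $\|\bar q-p\|_{L^1(Q)}\le\varepsilon$. Put $g=\Lambda\bar q$, so that $\|g-p\|_1\le\varepsilon+\tau$.

Regard $F_q(x,\xi)$ as a random variable in both $q$ and $x$. Its mean is $\hat g(\xi)$. Since $F_q-F_p=\Delta_q(f_{x,\xi})$, inequality (10) shows that its $L^2$ distance from the constant $\hat p(\xi)$ is at most $\varepsilon+\tau$. Its variance is therefore at most $(\varepsilon+\tau)^2$. Taking square roots in (9), averaging over $q$ and applying Cauchy–Schwarz gives

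$$|\hat g(\xi)|^2\le\mathbb E\kappa_q(\xi)\,\big(|\hat g(\xi)|^2+(\varepsilon+\tau)^2\big).$$

Dividing and integrating over $\xi$, we obtain

$$D_{\varepsilon+\tau}(g)\le\mathbb E\#q/L^d\le\zeta.\tag{11}$$

As $\hat g$ is bounded, (11) also shows that $g\in L^2$. Thus $\varepsilon_\zeta\le\varepsilon+\tau$, which proves the lower bound in (b).

If $q$ is unbiased, then $g=\Lambda p$, which tends to $p$ in $L^2$. By (11), every $\sigma>\liminf_L\mathsf e_{\rm unb}(\zeta L^d)$ satisfies $D_\sigma(p)\le\zeta$. This proves the lower bound in (a).

**Upper bounds.** Suppose $g\in L^1\cap L^2$ and $D_\sigma(g)<\zeta$. Apply Lemma 2 with $h=m/((1+\eta)L)$. Since $w$ is bounded away from zero and $w(0)=1$, we have $u\to g$ in $L^1$ and in $L^2$. Hence

$$\mathbb E\#q\le(1+\eta)^dL^d\,(D_\sigma(g)+o(1)),$$

which is below $\zeta L^d$ for small $\eta$ and large $L$.

By (3), the first term of (6) is at most $\sigma^2(1+\eta)^d$. In the second term, only indices with $|k|_\infty\le2m$ contribute. Write $k/h=Ls_k$, where $s_k=(1+\eta)k/m$, and substitute $x=y+Ls_k$. By dominated convergence, the $k$th integral has upper limit at most

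$$\|g\|_1\,1\{s_k\in[-1,1]^d\}\prod_i|w(s_{k,i})|.$$

By (3), the squares of these limits, over $k\neq0$, sum to at most $\|g\|_1^2((1+\eta)^d-1)$. The bias is at most $\|g-p\|_1$. Letting $\eta\to0$ gives

$$\limsup_L\mathsf e(\zeta L^d)^2\le\|g-p\|_1^2+\sigma^2.$$

When $g=p$, the same bound holds for $\mathsf e_{\rm unb}$. By strict monotonicity, an arbitrarily small increase of $\sigma$ turns $D_\sigma(g)\le\zeta$ into $D_\sigma(g)<\zeta$. Both upper bounds follow. □

### B.3 Lower Bounds in Theorem 2

We first extract one good realization from a reliable surrogate, by testing it on a Gaussian random integrand.

**Lemma 4.** *Let $L,H\ge1$, and let $q$ be $\varepsilon$-reliable with budget $Z$. Let $f_0\in\mathcal B$, and let $\nu$ be a probability measure with $\int|e_\xi(y)-1|^2d\nu(\xi)\le H|y|$ for all $y$. Put $r(\xi)^2=\mathbb E_x|F_{q-p}(x,\xi)|^2$. Then some realization of $q$ satisfies*

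$$\#q\le8Z,\qquad|\Delta_q(f_0)|\le\varepsilon,\qquad\int r^2d\nu\le K^2\varepsilon^2,$$

*where $K=C\sqrt{d\log(2dLH)}$ and $C$ is an absolute constant.*

*Proof.* Let $G$ be a centered circular complex Gaussian field on $Q$, independent of $q$, with covariance

$$\mathbb E\,G(y)\overline{G(y')}=\int\mathbb E_x\,f_{x,\xi}(y)\overline{f_{x,\xi}(y')}\,d\nu(\xi).$$

Then $\mathbb E|G(y)|^2\le1$ and $\mathbb E|G(y)-G(y')|^2\le(4\sqrt d+2H)|y-y'|$. In the canonical metric of $G$, the cube has covering numbers $N(\delta)\le(C'dLH/\delta^2)^d$ for $\delta\le2$.

By Dudley (1967), a Gaussian field with finite entropy integral $\int\sqrt{\log N(\delta)}\,d\delta$ has a continuous version, whose expected oscillation is at most a constant times that integral. For suitable $C$, this gives $\mathbb E\|G\|_\infty\le K/40$. Thus $\|G\|_\infty\le K/4$ with probability at least $9/10$, and reliability gives

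$$\mathbb P(|\Delta_q(G)|\le K\varepsilon/4)\ge27/40.$$

Given $q$, the variable $\Delta_q(G)$ is circular Gaussian with variance $s^2=\int r^2d\nu$. If $s>K\varepsilon$, the displayed event has conditional probability at most $1/16$. Therefore $\mathbb P(s\le K\varepsilon)\ge27/40-1/16>3/8$. The other two requirements fail with probabilities at most $1/8$ and $1/4$. □

**Notation.** For $t\in[1/2,1]$, put

$$I(t)=\tfrac12(t-1-\log t),\qquad J(t)=-2I(t)-\tfrac12\log(et)=\tfrac12-t+\tfrac12\log t.$$

Both functions decrease, and $J\ge J(1)=-1/2$. Let $\alpha_1=I(1/2)<0.1$. For $0<\alpha\le\alpha_1$, let $t_\alpha$ solve $I(t_\alpha)=\alpha$. For $\alpha>0$, direct substitution shows that $\mathcal E(z)\ge\alpha$ is equivalent to

$$\log z\ge\begin{cases}-\frac12\log(et_\alpha),&\alpha\le\alpha_1,\\ 2\alpha-\frac12\log2,&\alpha_1\le\alpha\le1/4,\\ \frac12\log(2e\alpha),&\alpha\ge1/4.\end{cases}\tag{12}$$

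Suppose that, along a sequence of dimensions, there are $\varepsilon$-reliable surrogates with budget $(zL)^d$ and $\varepsilon=e^{-\alpha d}$. We prove (12).

Put $\rho(\xi)^2=\mathbb E_x|F_\gamma(x,\xi)|^2$. This factorizes as $\rho(\xi)=\prod_i\rho_1(\xi_i)$. Here and below, the subscript $1$ on $\rho,\gamma,\Lambda,\tau$ denotes the one-dimensional quantity. By (10) and Plancherel's theorem,

$$\|\rho_1-\gamma_1\|_\infty\le\tau_1,\qquad\|\widehat{\Lambda_1\gamma_1}-\gamma_1\|_\infty\le\tau_1,\qquad\|\rho_1-\gamma_1\|_2^2\le\int(1-\Lambda_1)\gamma_1^2.\tag{13}$$

All three bounds tend to zero. Hence $\int\rho_1^a\to a^{-1/2}$ for each fixed $a\ge2$, and

$$\int_{\rho>\lambda}\rho^2\le\lambda^{2-a}a^{-d/2}e^{o(d)}\qquad(\lambda>0).\tag{14}$$

**Step 1: a test set in space.** Fix $t\in[1/2,1]$. Draw $x$ from the density on $Q$ proportional to $e^{-\pi|x|^2/t}$, whose normalizing constant is $t^{d/2}e^{o(d)}$. Its coordinates are independent. Chebyshev's inequality gives $2\pi|x|^2/d\to t$ in probability. Also $-d^{-1}\mathbb E\log\Lambda(x)=-\mathbb E\log(1-|x_1|/L)\to0$.

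We can therefore choose $\eta_d\to0$, with $1/d\le\eta_d\le1$, such that with probability tending to one,

$$|2\pi|x|^2/d-t|\le\eta_d\quad\text{and}\quad\Lambda(x)\ge e^{-\eta_dd}.$$

On this event, the ratio of $\gamma$ to the sampling density is $e^{-dI(t)+o(d)}$. Define

$$T=\{x:2\pi|x|^2\le(t+\eta_d)d,\ \Lambda(x)\ge e^{-\eta_dd}\}\subset Q,\qquad\phi=1_T/\Lambda.$$

Then $\gamma(T)\ge e^{-dI(t)-o(d)}$, and $\gamma(T)/\gamma(Q)\to1$ if $t=1$. The formula for the volume of a ball gives $\|\phi\|_2^2\le(et)^{d/2}e^{o(d)}$. Consequently

$$\gamma(T)^2/\|\phi\|_2^2\ge e^{dJ(t)-o(d)}.\tag{15}$$

Let $\nu$ have density $|\hat\phi|^2/\|\phi\|_2^2$. We check the hypothesis of Lemma 4. The set $T$ is convex, since $\Lambda$ is log-concave. For large $d$, it contains the centered ball of radius $1/(2d)$. If $|y|\le1/(2d)$, then $(1-2d|y|)T\subset T\cap(T-y)$, and so $|T\triangle(T-y)|\le4d^2|y||T|$. The function $\Lambda$ is $\sqrt d$-Lipschitz and at least $e^{-d}$ on $T$. Since $\|\phi\|_2^2\ge|T|$,

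$$\int|e_\xi(y)-1|^2d\nu=\frac{\|\phi(\cdot+y)-\phi\|_2^2}{\|\phi\|_2^2}\le4d^2e^{2d}|y|+de^{4d}|y|^2.$$

For larger $|y|$, the left side is at most $4$. Thus $H=e^{O(d)}$ is admissible. Because $L\le e^d$, we have $K=O(d)$.

Take the realization given by Lemma 4 with $f_0=1_T$. Plancherel's theorem and (9) give

$$\gamma(T)-\varepsilon\le\Big|\int\phi\,\Lambda q\Big|\le\int|\hat\phi|\sqrt{\kappa_q}\,(\rho+r).$$

We have $\sqrt{\kappa_q}\,\rho\le\lambda\sqrt{\kappa_q}+\rho1_{\rho>\lambda}$ and $\int\kappa_q\le8z^d$. Cauchy–Schwarz then yields

$$\frac{\gamma(T)-\varepsilon}{\|\phi\|_2}\le(K\varepsilon+\lambda)\sqrt{8z^d}+\Big(\int_{\rho>\lambda}\rho^2\Big)^{1/2}.\tag{16}$$

This derivation holds for every $\varepsilon>0$ and $\lambda>0$.

**Step 2: the range $\alpha<1/4$.** Take $\lambda=\varepsilon=e^{-\alpha d}$, and take $t$ with $I(t)<\alpha$. Then $\varepsilon=o(\gamma(T))$. By (14) and (15), the last term of (16) is negligible if

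$$(a-2)\alpha-\tfrac12\log a<J(t)\tag{17}$$

for some $a\ge2$. In that case, (16) gives $\log z\ge2\alpha+J(t)$.

- If $\alpha\le\alpha_1$, then $a=5$ satisfies (17), because $0.3-\frac12\log5<-\frac12$. Letting $t\downarrow t_\alpha$ gives the first case of (12).
- If $\alpha_1<\alpha<1/4$, take $t=1/2$. The two sides of (17) agree at $a=2$, where the left side has derivative $\alpha-1/4<0$. So (17) holds for $a$ slightly larger than $2$. This gives the second case.

**Step 3: the range $\alpha\ge1/4$.** Fix $0<s<2\alpha$. Choose $b=b_d\to\infty$ so slowly that $\tau_1e^{\pi b^2}\to0$. By (13), both $\rho(\xi)$ and $|\widehat{\Lambda\gamma}(\xi)|$ equal $\gamma(\xi)e^{o(d)}$, uniformly on $[-b,b]^d$. Let

$$S=\{\xi\in[-b,b]^d:2\pi|\xi|^2\le sd\}.$$

We claim that $|S|\ge(es)^{d/2}e^{-o(d)}$. For $s'<s$, the probability density on $[-b,b]^d$ proportional to $e^{-\pi|\xi|^2/s'}$ concentrates on the shell $2\pi|\xi|^2/d=s'+o(1)$. That part of the cube lies in $S$, and the density there is $(es')^{-d/2}e^{o(d)}$. Letting $s'\uparrow s$ proves the claim.

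Apply Lemma 4 with $f_0=0$, with $\nu$ uniform on $S$, and with $H=O(\sqrt d)$. Then $r\le2K\varepsilon$ on at least three quarters of $S$. This is exponentially smaller than $e^{-sd/2}$, which is a lower bound for $\gamma$ on $S$. On those three quarters, (9) gives

$$\sqrt{\kappa_q}\ge\frac{|\widehat{\Lambda\gamma}|-r}{\rho+r}\ge e^{-o(d)}.$$

Integrating gives $8z^d\ge(es)^{d/2}e^{-o(d)}$. Letting $s\uparrow2\alpha$ proves the third case of (12).

We have shown that $\mathsf e_{\rm pr}(Z)\ge e^{-d\mathcal E(z)-o(d)}$. The same bound follows for $\mathsf e(Z)$, since $\mathsf e\ge\mathsf e_{\rm pr}/2$.

**Step 4: below the threshold.** Suppose instead that $\varepsilon=(1-c)\gamma(Q)$ for a fixed $c\in(0,1)$. Apply (16) with $t=\lambda=1$. Since $\rho\le1$, the last term vanishes, and (15) gives

$$e^{-d/2-o(d)}\le8(K+1)^2z^d.$$

This fails for large $d$ if $z<e^{-1/2}$. Since $q=0$ is $\gamma(Q)$-reliable, we conclude that $\mathsf e_{\rm pr}(Z)/\gamma(Q)\to1$. □

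### B.4 Upper Bounds in Theorem 2

The last regime needs a deterministic approximation.

**Lemma 5.** *Fix $\theta\in(0,2)$, $\eta\in(0,1)$ and $w$ as in Lemma 1. Put $P=(1+\eta)L$ and $B=\theta^{-1/2}+\eta$. There is $L_0$ such that, for all $L\ge L_0$, $d\ge1$ and $\varepsilon>0$, some exponential sum $q_0$ satisfies*

$$\#q_0\le\varepsilon^{-\theta}(PB)^d,\qquad\int_Q\Big|\frac{\gamma-q_0}W\Big|^2\le\varepsilon^{2-\theta}B^d.$$

*Proof.* Let $\mathcal H=L^2([-L,L],|w(x/L)|^{-2}dx)$. Its weight is bounded above and below, uniformly in $L\ge1$.

List the points of $(3P)^{-1}\mathbb Z$, starting with those in $P^{-1}\mathbb Z\cap[-L,L]$ and continuing with the rest. Order each group by increasing modulus. Gram–Schmidt applied to the corresponding exponentials gives an orthonormal basis $(\psi_n)_{n\ge1}$ of $\mathcal H$. Write $\gamma_1=\sum_nc_n\psi_n$, and put

$$M_L(s)=\sum_{n>2Ps}|c_n|^2\qquad(s\ge0).$$

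This is the squared distance from $\gamma_1$ to the span of the first $\lfloor2Ps\rfloor$ exponentials. We claim that

$$\limsup_{L\to\infty}M_L(s)\le\int_{|\xi|>s}\gamma_1^2,\qquad M_L(s)\le C_N(1+s)^{-N}\ \text{ for every }N,\tag{18}$$

with $C_N$ independent of $L$.

*The range $s\le L$.* Poisson summation gives

$$\sum_k\gamma_1(x-kP)=P^{-1}\sum_k\gamma_1(k/P)e_{k/P}(x).$$

The left side is within $O(e^{-cL^2})$ of $\gamma_1$ in $\mathcal H$. The first $\lfloor2Ps\rfloor$ frequencies include all $k/P$ with $|k|\le Ps-1$. Therefore $M_L(s)^{1/2}\le\|R_L\|_{\mathcal H}+O(e^{-cL^2})$, where

$$R_L=P^{-1}\sum_{|k|>Ps-1}\gamma_1(k/P)e_{k/P}.$$

By Parseval's identity,

$$\int_{-P/2}^{P/2}|R_L|^2=P^{-1}\sum_{|k|>Ps-1}\gamma_1(k/P)^2=O(e^{-cs^2}).$$

This proves the second part of (18) for $s\le L$, and by monotonicity for $s\le4L$.

Now fix $s$, and let $R$ be the inverse Fourier transform of $\gamma_11_{|\xi|>s}$. Convergence of Riemann sums shows that $R_L1_{[-P/2,P/2]}\to R$ pointwise, and that the $L^2$ norms converge. Hence the convergence holds in $L^2$.

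The set $\{\sqrt L\le|x|\le L\}$ has distance at least $\min(\sqrt L,\eta L)$ from $P\mathbb Z$. By periodicity, the mass of $|R_L|^2$ on this set tends to zero. On $|x|\le\sqrt L$, the weight of $\mathcal H$ tends uniformly to one. Thus $\|R_L\|_{\mathcal H}\to\|R\|_2$, which proves the first part of (18).

*The range $s>4L$.* The first $\lfloor2Ps\rfloor$ frequencies include all of $(3P)^{-1}\mathbb Z\cap[-s/8,s/8]$, because $(2PL+1)+(3Ps/4+1)\le2Ps$. Let $\chi$ be smooth, equal to one on $[-1,1]$, and supported in $[-3/2,3/2]$. Every derivative of $\gamma_1\chi(\cdot/L)$ is bounded in $L^2$, uniformly in $L$. Truncating its Fourier series of period $3P$ at frequency $s/8$ therefore leaves squared error $O_N(s^{-N})$. This completes the proof of (18).

*Tensorization.* Let $\omega(s)=\gamma_1(s)+\delta(1+s)^{-2/\theta}$, with $\delta>0$ so small that $2\int_0^\infty\omega^\theta\le B$. Put $\omega_n=\omega(n/(2P))$. Since $\omega$ decreases, $\sum_n\omega_n^\theta\le PB$.

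The function $\Omega=\omega^{\theta-2}$ increases, and its derivative grows at most polynomially. Moreover,

$$\sum_n|c_n|^2\omega_n^{\theta-2}=\Omega(0)M_L(0)+\int_0^\infty\Omega'(s)M_L(s)\,ds.$$

By (18) and the reverse Fatou lemma, the upper limit of this expression is at most

$$\int\gamma_1(\xi)^2\,\Omega(|\xi|)\,d\xi\le\int\gamma_1^\theta=\theta^{-1/2}.$$

So the expression is at most $B$ for $L\ge L_0$.

Let $\mathcal D=\{n\in\{1,2,\dots\}^d:\prod_i\omega_{n_i}\ge\varepsilon\}$, and put $q_0(x)=\sum_{n\in\mathcal D}\prod_ic_{n_i}\psi_{n_i}(x_i)$. The set $\mathcal D$ is downward closed, so $\#q_0\le|\mathcal D|\le\varepsilon^{-\theta}(PB)^d$. By orthogonality, the weighted squared error is

$$\sum_{n\notin\mathcal D}\prod_i|c_{n_i}|^2\le\varepsilon^{2-\theta}\Big(\sum_n|c_n|^2\omega_n^{\theta-2}\Big)^d\le\varepsilon^{2-\theta}B^d.\qquad\square$$

We now show that $\mathsf e(Z)\le e^{-d\mathcal E(z)+o(d)}$. For $z\le e^{-1/2}$, take $q=0$. In the next two cases, we let $d\to\infty$ with $\eta$ fixed, and then let $\eta\to0$. Dominated convergence in one dimension gives

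$$\int_Q\gamma^a|W|^{-2}=a^{-d/2}e^{o(d)}\qquad\text{for fixed }a>0.\tag{19}$$

*Case $e^{-1/2}<z<\sqrt{2/e}$.* Put $t=1/(ez^2)\in(1/2,1)$ and $g=\gamma\,1\{2\pi|x|^2\ge td\}$. The Chernoff bound for a chi-squared variable gives $\|g-\gamma\|_1\le e^{-dI(t)}$. On the support of $g$ we have $\gamma\le e^{-td/2}$, so $g^2\le e^{(1/2-t)d}\gamma^{1/t}$. By (8) and (19), the variance is at most

$$(1+\eta)^{2d}z^{-d}e^{dJ(t)+o(d)}=(1+\eta)^{2d}e^{-2dI(t)+o(d)}.$$

Since $I(t)=\mathcal E(z)$, both the bias and the variance are small enough.

*Case $\sqrt{2/e}\le z\le\sqrt{e/2}$.* Take $g=\gamma$. The surrogate is unbiased. By (8) and (19), its variance is at most $(1+\eta)^{2d}(\sqrt2\,z)^{-d}e^{o(d)}$.

*Case $z>\sqrt{e/2}$.* Fix $1/4<\alpha<z^2/(2e)$. Apply Lemma 5 with $\varepsilon=e^{-\alpha d}$ and $\theta=1/(2\alpha)$. Add to $q_0$ the surrogate from (8) for $g=\gamma-q_0$, with budget

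$$Z_1=\varepsilon^{-\theta}\big((1+\eta)^2LB\big)^d=\big((1+\eta)^2\sqrt e\,(\sqrt{2\alpha}+\eta)L\big)^d.$$

The sum is unbiased, has variance at most $\varepsilon^2$, and has budget at most $2Z_1$. For small $\eta$ and large $d$, we have $2Z_1\le(zL)^d$. Letting $\alpha\uparrow z^2/(2e)$ completes this case.

Since $\mathsf e_{\rm pr}\le2\mathsf e$, the same upper bounds hold for $\mathsf e_{\rm pr}$. □

### B.5 Proof of Corollary 1

Every realization of $q$ is bounded, so $\int_Q\mu_nq\to\int_Qfq$ in probability. Passing to the limit in assumption 2 gives $\mathbb P(|\Delta_q(f)|>\varepsilon)\le1/8$ for all $f\in\mathcal H_k$ with $\|f\|_\infty\le1$.

Every real $f\in\mathcal B$ is an almost-everywhere limit of such functions. Dominated convergence and Fatou's lemma extend the bound to it. Splitting a complex integrand into real and imaginary parts shows that $q$ is $2\varepsilon$-reliable. This proves the first claim.

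For the second, restrict to the centered subcube of Gaussian mass exactly $1/2$. The surrogate remains $2/5$-reliable there. The half-width of this subcube is $(1+o(1))\sqrt{2\log d}$, so rescaling to $\gamma$ gives $L\sim\sqrt{(\log d)/\pi}$. By Theorem 2, $\mathsf e_{\rm pr}((zL)^d)\to1/2$ for every $z<e^{-1/2}$. Hence $Z>(zL)^d$ for each such $z$ and all large $d$. □
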